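# Position Weights Decide How Much of a Ranking a Low-Dimensional Model Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

Position-aware ListMLE (p-ListMLE) multiplies the $i$-th step of the Plackett–Luce log-likelihood by a weight $\alpha(i)$. How to choose these weights was left open when the method was proposed. We study this question for near-minimizers of the risk, when $N$ queries and $n$ documents are scored by inner products of free $d$-dimensional vectors and the labels are non-random in the top positions.

With the original weights $\alpha(i)=2^{n-i}-1$, every near-minimizer ranks the first $d/2-O(\sqrt{d\log(nN)})$ documents of every query exactly. The constant $1/2$ is optimal for any training method when $\log n\ll d\ll n$. Conversely, for arbitrary non-increasing weights and large $d$, position $k\le d$ can be lost as soon as the total weight beyond position $4d$ exceeds a constant multiple of $\alpha(k)$. In particular, ListMLE and all weights decaying no faster than $1/i$ can miss the first document on almost all queries, in a dimension proportional to $n$. For ListMLE this happens even with noise-free labels. For weights $i^{-p}$ with $p>1$, polylogarithmic dimension suffices for the first position on almost all queries, but the guaranteed depth is sublinear in $d$.

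## 1 INTRODUCTION

Learning to rank is a basic task in information retrieval, and its evaluation measures reward mainly the first few positions of a list. Listwise algorithms train on whole lists. A standard example is ListMLE [21], which maximizes the Plackett–Luce likelihood of the labeled order.

Lan et al. [13] argued that this likelihood neglects the importance of positions. They described a sequential process that fits the first position, then fits the second among the solutions that remain, and so on. They replaced this process by a weighted sum, p-ListMLE, and suggested exponential weights. They left the choice of weights, and its theoretical justification, as an open problem.

Their analysis concerns statistical consistency with unrestricted scores. However, priorities among positions matter most when a model cannot fit all positions at once. Embedding models are the main current example. The literature on their capacity [3, 15, 18, 20] studies which rankings a $d$-dimensional model *can represent*. It does not say which part of a list is kept by the minimizer of a listwise loss when the whole list cannot be represented.

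In this paper we show that this is governed by the tail weight
$$A(K)=\sum_{i>K}\alpha(i).$$
All results concern near-minimizers over free query and document vectors, on data whose top labels are non-random. The contributions are as follows.

(1) With the weights of [13], p-ListMLE learns the top $d/2-O(\sqrt{d\log(nN)})$ positions of every query (Theorem 1). For polynomially many queries and $\log n\ll d\ll n$, no method can guarantee asymptotically more (Proposition 1).

(2) For arbitrary non-increasing weights, we compare $\alpha(k)$ with the tail weight. The top $k$ positions are learned on most queries if $A(K)\log n\ll\alpha(k)$ and $d$ exceeds $K^3$ by logarithmic factors (Theorem 2). If $d\ge k$ is large and $A(4d)\gg\alpha(k)$, there are data on which they are missed on most queries (Theorem 3). Among power laws, the transition is exactly at $\alpha(i)=1/i$.

(3) We separate the two algorithms exponentially. There are noise-free data on which ListMLE, in a dimension proportional to $n$, almost always misses the first document. On the same data, p-ListMLE always finds it in dimension $O(\log n)$ (Theorems 1 and 4).

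Section 2 gives the setting and earlier work, and Section 3 explains the motivation. Sections 4 and 5 contain the positive and negative results. Section 6 concludes.

## 2 BACKGROUNDS

### 2.1 Listwise Learning to Rank with Embeddings

There are $n\ge3$ documents and $N$ queries. A list $\mathbf y$ is a permutation of the documents, and $\mathbf y^{-1}(i)$ is the document in position $i$. A *data set* gives each query $q$ a distribution $P_q$ over lists.

- It is *noise-free* if each $P_q$ is a single list, as in an ordinary training set.
- It is *certain to depth $K$* if the first $K$ entries are non-random under each $P_q$. Noise-free data are certain to every depth.
- It is *rank-differentiable* [12, 13] if each query has a reference order with the following property. Suppose $a$ precedes $b$ in the reference order. Then exchanging $a$ and $b$ in a list that has $a$ before $b$ never raises its probability, and lowers it for at least one list.

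A model of dimension $d$, where $2\le d\le n$, consists of arbitrary vectors $u_q,v_a\in\mathbb R^d$. Query $q$ gives document $a$ the score $s_a=\langle u_q,v_a\rangle$. This is the free embedding model of [20], without norm constraints.

**Definition 1.** *On data certain to depth $k$, a model is correct to depth $k$ on a query if $s_{\mathbf y^{-1}(i)}>s_{\mathbf y^{-1}(j)}$ whenever $i\le k$ and $j>i$.*

Such a query has NDCG@$k$ equal to one.

### 2.2 ListMLE and p-ListMLE

Let $\alpha(1)\ge\dots\ge\alpha(n)\ge0$, with $\alpha(i)>0$ for $i<n$. The loss at step $i$ and the risk are
$$\ell_i(s,\mathbf y)=\log\sum_{j\ge i}\exp\big(s_{\mathbf y^{-1}(j)}-s_{\mathbf y^{-1}(i)}\big),\qquad
R=\frac1N\sum_q\mathbb E_{\mathbf y\sim P_q}\sum_{i=1}^n\alpha(i)\,\ell_i(s^q,\mathbf y),$$
where $s^q$ is the score vector of query $q$. ListMLE is the case $\alpha\equiv1$. The choice in [13] is $\alpha(i)=2^{n-i}-1$.

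The infimum of $R$ over models of dimension $d$ need not be attained. We call a model an *$\epsilon$-minimizer* if its risk is at most $\inf R+\epsilon$.

The following observation goes back to Chen et al. [5].

**Lemma 1.** *On data certain to depth $k<n$, the fraction of queries on which a model is not correct to depth $k$ is at most $R/(\alpha(k)\log2)$.*

*Proof.* On such a query, the document in some position $i\le k$ is matched or exceeded in score by a later one. Hence $\ell_i\ge\log2$. All step losses are nonnegative. □

### 2.3 Capacity of Embedding Models

Neighborly polytopes [8] allow every $k$-subset to be retrieved in dimension about $2k$ [1, 18]. Random vectors achieve this with a margin in higher dimension [10, 18]. Weller et al. [20] prove lower bounds under a margin requirement. Bangachev et al. [3] show that the best possible margin needs dimension $\Theta(k\log(n/k))$, and they observe experimentally that the dimension needed depends on the loss.

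Representing all complete rankings requires dimension $\Omega(n)$ [15]; see [4] for related bounds on ordinal embeddings. Rozonoyer et al. [15] also test linear and power-law position weights in a related loss. These dimension bounds concern the existence of an embedding, whereas our theorems concern all near-minimizers of a given loss.

We use one standard counting result, which follows from Warren's theorem [19] applied to the minors of a matrix, as in [9].

**Lemma 2.** *For $M\ge d$ vectors $a_1,\dots,a_M\in\mathbb R^d$, consider the set of sign vectors $\{(\operatorname{sign}\langle u,a_l\rangle)_{l\le M}:u\in\mathbb R^d\}$. As the $a_l$ vary, at most $\exp(O(Md^2\log M))$ different sets arise.*

## 3 MOTIVATIONS

### 3.1 Unrestricted Scores Can Hide the Weights

For each query and step,
$$\mathbb E_{\mathbf y\sim P_q}\,\ell_i(s,\mathbf y)=H_{q,i}+D_{q,i}(s).\tag{1}$$
Here $H_{q,i}$ is the conditional entropy of the $i$-th entry given the earlier ones. The term $D_{q,i}(s)$ is the expected Kullback–Leibler divergence from the true conditional law to the softmax of $s$ on the remaining documents. It is nonnegative and convex in $s$.

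Suppose $P_q$ is a Plackett–Luce law or a limit of such laws, for example a single list. With unrestricted scores, all $D_{q,i}$ can be driven to zero together, so ListMLE and p-ListMLE learn the same distribution. All our hard data sets are of this kind. The failures we prove are therefore caused by the limited dimension.

### 3.2 Scalarization Has a Cost

On a neighborly configuration in $\mathbb R^d$, the first $K=\lfloor d/2\rfloor$ step losses can all be made arbitrarily small. The ideal sequential process therefore reaches depth $K$.

A weighted sum must also pay for the rest of the list, and this cost grows linearly with the range of the scores. The worst-case margin bound for the moment curve in [3] is about $(2n)^{-2K}$. It permits a score range far too large to be offset by a weight ratio of $2^{-K}$. It is thus unclear whether the weighted sum retains the depth of the sequential process. We show next that it does.

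## 4 WHAT p-ListMLE LEARNS

### 4.1 Exponential Weights

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\alpha(i)=2^{n-i}-1$, let the data be certain to depth $\lfloor d/2\rfloor$, and let*
$$1\le k\le \frac d2-C\sqrt{d\log(nN)}.$$
*Then every $\frac{\alpha(k)}{4N}$-minimizer in dimension $d$ is correct to depth $k$ on every query.*

We place the documents at random on the trigonometric moment curve [8]. The logarithm of the modulus of a polynomial with $K$ random roots on the circle fluctuates only on the scale $\sqrt K$; compare [16].

*Proof.* Put $K=\lfloor d/2\rfloor$ and $L=\log(nN)$. Taking $C\ge1$, the hypothesis gives $L\le d$. Draw $z_1,\dots,z_n$ independently and uniformly from the unit circle, and set
$$v_a=(\operatorname{Re}z_a^t,\operatorname{Im}z_a^t)_{t=1}^K,$$
with a zero appended if $d$ is odd. Adding a constant to the scores of a query changes neither its loss nor its order. A query can therefore use any real trigonometric polynomial of degree at most $K$ as its score function.

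Fix a query, and let $\zeta_1,\dots,\zeta_K$ be the points of its first $K$ documents. Define
$$Q(z)=\prod_{l\le K}(z-\zeta_l),\qquad Q_j(z)=\prod_{l\ne j}(z-\zeta_l).$$
Consider the numbers
$$\log|Q_j(\zeta_j)|,\qquad\log|Q_j(z_a)|,\qquad\log|Q(z_a)|,\tag{2}$$
where $j\le K$ and $a$ is outside the top $K$. Each is a sum of at most $K$ independent copies of $X=\log|1-\omega|$, with $\omega$ uniform on the circle.

We have $\mathbb EX=0$ and $\mathbb Ee^{|X|/2}<\infty$. By Bernstein's inequality, each number in (2) has absolute value $O(\sqrt{Kx}+x)$ except with probability $2e^{-x}$. There are at most $2Nn^2$ such numbers over all queries. Taking $x=\log(8Nn^2)$, we can fix the points so that all of them lie in $[-\Xi,\Xi]$, where $\Xi=O(\sqrt{dL})$.

Give the query the score function
$$s(z)=K\sum_{j=1}^K(K+1-j)\frac{|Q_j(z)|^2}{|Q_j(\zeta_j)|^2}-K^3e^{6\Xi}|Q(z)|^2 .$$
On the circle this is a real trigonometric polynomial of degree at most $K$, and $s(\zeta_j)=K(K+1-j)$. At any other document, the first term lies in $[0,K^3e^{4\Xi}]$ and the subtracted term lies in $[K^3e^{4\Xi},K^3e^{8\Xi}]$. The score of that document is therefore in $[-K^3e^{8\Xi},0]$.

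For every list in the support of $P_q$, it follows that
$$\ell_i\le ne^{-K}\quad(i\le K),\qquad \ell_i\le\log n+K^3e^{8\Xi}\quad(i>K).$$
Since $\alpha(1)\le2^n$ and $A(K)\le2^{n-K}$,
$$\inf R\le 2^{n-K}\cdot3n^3e^{8\Xi}.$$
For $C$ large enough, $2^{K-k}\ge24Nn^3e^{8\Xi}$. As $\alpha(k)\ge2^{n-k-1}$, this gives $\inf R\le\alpha(k)/(4N)$.

A model as in the theorem thus has $R\le\alpha(k)/(2N)$. By Lemma 1, it is incorrect on fewer than one query. □

The document vectors above were drawn without looking at the data. With probability at least $1/2$, the same conclusion holds if they are frozen and only the query vectors are trained, which is a convex problem.

### 4.2 The Depth Is Optimal

Dimension about $2k$ is known to be necessary for retrieving all $k$-subsets [18]. To compare with Theorem 1 we need a version with polynomially many queries. It follows from the sampling argument of Clarkson and Shor [6].

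**Proposition 1.** *Let $n\ge2^{17}d$ and $k=\lfloor d/2\rfloor+\lceil 8d/\log_2(n/2d)\rceil$. There is a noise-free data set with $O(n^2d^2\log n)$ queries on which no model of dimension $d$ is correct to depth $k$ on more than $1\%$ of the queries.*

*Proof.* Put $h=\lfloor d/2\rfloor$ and note that $k\le d$. Fix the document vectors. We count the $k$-subsets that a hyperplane strictly separates from the rest. A small perturbation preserves these subsets, so assume general position.

For such a subset $S$, take an extreme ray of the pointed cone of affine functions that are nonnegative on $S$ and nonpositive elsewhere. It gives an oriented hyperplane through exactly $d$ points, with at most $k$ points on its positive side. Each such hyperplane accounts for at most $2^d$ subsets.

Keep each point with probability $1/2$. With probability at least $2^{-d-k}$, the $d$ points of a given such hyperplane are kept and those on its positive side are not. By the upper bound theorem [14], a $d$-polytope with at most $n$ vertices has at most $2\binom nh$ facets. So at most $2\binom nh$ oriented hyperplanes can have this property at once. The fraction of separable $k$-subsets is therefore at most
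$$2^{2d+k+1}\binom nh\Big/\binom nk\le2^{3d+1}(2d/n)^{k-h}\le2^{1-5d}\le2^{-9}.$$

This also bounds the fraction of all lists on which some query vector is correct to depth $k$. That set of lists is determined by the sign vectors of the differences $v_a-v_b$. By Lemma 2 there are $\exp(O(n^2d^2\log n))$ possible sets. By Hoeffding's inequality and a union bound, some sample of $O(n^2d^2\log n)$ uniform lists estimates the measure of each within $1/200$. Use this sample as the data set. □

### 4.3 General Weights

The next result uses the familiar sum of random document vectors [10, 18]. It holds for any number of queries.

**Theorem 2.** *Let $\delta\in(0,1)$ and $1\le k\le K<n$, and let the data be certain to depth $K$. Suppose*
$$A(K)\,(2+\log n)\le\frac{\delta\alpha(k)}8,\qquad d\ge K^3\gamma^2,\quad\text{where }\ \gamma=\log\frac{64n^2\alpha(1)}{\delta\alpha(k)}.$$
*Then every $\frac{\delta\alpha(k)}4$-minimizer in dimension $d$ is correct to depth $k$ on at least a $1-\delta$ fraction of the queries.*

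*Proof.* Draw the $v_a$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For a given query, put $c_a=\gamma(K+1-j)$ if $a$ is in position $j\le K$, and $c_a=0$ otherwise. Let $u=\sum_ac_av_a$. Then
$$s_a=c_a+\xi_a,\qquad\xi_a=\sum_{b\ne a}c_b\langle v_b,v_a\rangle .$$
Given $v_a$, the variable $\xi_a$ is a Rademacher sum with variance at most $K^3\gamma^2/d\le1$. Hence $\mathbb Ee^{\pm2\xi_a}\le e^2$, and Cauchy–Schwarz gives $\mathbb Ee^{\xi_b-\xi_a}\le e^2$.

By Jensen's inequality, $\mathbb E\ell_i\le ne^{2-\gamma}$ for $i\le K$, and $\mathbb E\ell_i\le2+\log n$ for $i>K$. Thus
$$\inf R\le\alpha(1)n^2e^{2-\gamma}+A(K)(2+\log n)\le\delta\alpha(k)/4 .$$
Lemma 1 completes the proof. □

## 5 WHAT HEAVY-TAILED WEIGHTS FAIL TO LEARN

Two coordinates suffice to rank the first document correctly. One might therefore expect a model with many dimensions to spare them for the position of largest weight. The next theorem shows that it need not.

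**Theorem 3.** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. Suppose $d\ge C_\delta$, $1\le k\le d$, $n>4d$, and*
$$A(4d)\ge C_\delta\,\alpha(k).$$
*Then there is a rank-differentiable data set, certain to depth $2d$ and with at most $C_\delta d$ queries, on which every $\alpha(k)$-minimizer in dimension $d$ is correct to depth $k$ on at most a $\delta$ fraction of the queries.*

For ListMLE, no label noise is needed.

**Theorem 4.** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $\alpha\equiv1$ and $C_\delta\le d\le n/C_\delta$. Then there is a noise-free data set with at most $C_\delta d^3\log d$ queries on which every $1$-minimizer in dimension $d$ is correct to depth one on at most a $\delta$ fraction of the queries.*

Both proofs construct lower parts of lists that can be fitted in $d$ dimensions, but not in any hyperplane of the query space.

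### 5.1 Rigid Tails

Reserve $n-2d$ *tail documents* for positions $2d+1,\dots,n$. A *tail* $\tau$ is a distribution over their orders. Given vectors for the tail documents, let
$$G_\tau(u)=\sum_{i>2d}\alpha(i)D_{\tau,i}(s),\qquad s_a=\langle u,v_a\rangle,$$
with $D_{\tau,i}$ as in (1). This function is convex and nonnegative. It does not depend on the first $2d$ documents or on their order.

**Definition 2.** *A finite multiset of tails is $(g,\varepsilon)$-rigid if the following conditions hold.*

*(R1) There are $c\in\mathbb R^d$ and vectors $u_\tau\in\mathbb R^d$ with $\langle u_\tau,c\rangle=1$, such that $G_\tau(u_\tau)\to0$ for all $\tau$ along some sequence of choices of tail document vectors.*

*(R2) For every choice of tail document vectors and every nonzero $v\in\mathbb R^d$, at most an $\varepsilon$ fraction of the tails admit a vector $u\perp v$ with $G_\tau(u)\le g$.*

**Lemma 3.** *Suppose $N_0$ tails form a $(g,\varepsilon)$-rigid multiset, and let $k,m\le d$. Then there is a data set with these tails, certain to depth $2d$ and with $mN_0$ queries, on which every $\alpha(k)$-minimizer is correct to depth $k$ on a fraction at most*
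$$\frac1m+m^2\varepsilon+\frac{\alpha(k)(1+\log m!)}g .\tag{3}$$

*Proof.* Create one query for each pair $(\tau,h)$ with $h\in\{1,\dots,m\}$. Positions $k,\dots,k+m-1$ contain documents $1,\dots,m$, with $h$ first and the others in increasing order. The other positions up to $2d$ contain fixed documents. The remaining positions follow $\tau$.

We first bound the optimal risk. Use the vectors of (R1), and give the first $2d$ documents multiples of $c$. Let documents $1,\dots,m$ share one vector. Let all other successive score gaps among the first $2d$ documents, and their gap to the tail, tend to infinity. The risk in excess of the entropy terms in (1) tends to
$$\sum_{t=0}^{m-1}\alpha(k+t)\log(m-t)\le\alpha(k)\log m!.$$
For an $\alpha(k)$-minimizer, the mean of $G_\tau(u_{\tau,h})$ is therefore at most $\alpha(k)(1+\log m!)$. By Markov's inequality, the queries with $G_\tau(u_{\tau,h})>g$ contribute at most the last term of (3).

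For each pair $h,h'\le m$ with $v_h\ne v_{h'}$, discard the exceptional tails in (R2) for $v=v_h-v_{h'}$. This removes at most an $m^2\varepsilon$ fraction.

Fix a remaining tail $\tau$. Suppose two queries $(\tau,h)$ and $(\tau,h')$ are both correct to depth $k$ and both have $G_\tau\le g$. Then
$$\langle u_{\tau,h},v_h-v_{h'}\rangle>0>\langle u_{\tau,h'},v_h-v_{h'}\rangle .$$
Some convex combination of the two query vectors is orthogonal to $v_h-v_{h'}$. By convexity it has $G_\tau\le g$, so $\tau$ would have been discarded. Hence at most one of the $m$ queries with this tail is correct and has $G_\tau\le g$. □

The argument is unchanged if score ties are broken by a fixed order of the documents.

From now on we fix
$$m=\lceil3/\delta\rceil,\qquad\varepsilon=\frac{\delta}{3m^2},\qquad g=\frac{3\alpha(k)(1+\log m!)}{\delta}.\tag{4}$$
Then (3) is at most $\delta$. It remains to construct $(g,\varepsilon)$-rigid tails.

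### 5.2 Plackett–Luce Tails

Theorem 3 rests on the following small-ball estimate. Its proof uses Hájek's coupling of ranks with uniform variables [11].

**Lemma 4.** *Let $a\in\mathbb R^d$ be nonzero, let $\sigma$ be a uniform permutation of $\{1,\dots,d\}$, and put $S_j=\sum_{i:\sigma(i)\ge j}a_i$. For $0<\eta<1/10$, the event*
$$\Big|\sum_{j=1}^dS_j\Big|\le\eta d\max_j|S_j|\tag{5}$$
*has probability at most $33\sqrt\eta+1/(\eta^2d)$.*

*Proof.* Normalize $\|a\|_2=1$, and write $S^*=\max_j|S_j|>0$. Let $\sigma$ be the ranks of independent uniform variables $U_1,\dots,U_d$ on $[0,1]$. Their spacings $\Delta_1,\dots,\Delta_{d+1}$ are uniform on the simplex and independent of $\sigma$. Define
$$S(t)=\sum_ia_i\mathbf 1\{U_i>t\},\qquad Z=\sum_ia_iU_i=\int_0^1S(t)\,dt=\sum_{j=1}^dS_j\Delta_j .$$
Given $\sigma$, the variable $Z$ has mean $\sum_jS_j/(d+1)$ and variance at most $(S^*)^2/(d+2)$. By Chebyshev's inequality, (5) has probability at most
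$$\mathbb P(|Z|\le2\eta S^*)+1/(\eta^2d).$$

Write $S(t)=\mu(1-t)+Y(t)$, where $\mu=\sum_ia_i$. Symmetrization, followed by Doob's maximal inequality for a Rademacher walk of total variance one, gives $\mathbb E\sup_t|Y(t)|\le4$. Put $\lambda=\eta^{-1/2}$. Outside an event of probability at most $4\sqrt\eta$ we have $\sup_t|Y(t)|\le\lambda$, and hence
$$S^*\le|\mu|+\lambda,\qquad|Z|\ge|\mu|/2-\lambda .$$

If $|\mu|\ge4\lambda$, these inequalities give $|Z|\ge S^*/5>2\eta S^*$.

If $|\mu|<4\lambda$, they show that $|Z|\le2\eta S^*$ implies $|Z|\le10\sqrt\eta$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ [2], so the density of $Z$ is at most $\sqrt2$. Thus $\mathbb P(|Z|\le10\sqrt\eta)\le29\sqrt\eta$. Adding the probabilities proves the lemma. □

*Proof of Theorem 3.* Choose $\eta\in(0,1/10)$ with $33\sqrt\eta\le\varepsilon/4$. Assume $d\ge\max\{m,4/(\varepsilon\eta^2)\}$. For each nonzero $a$, event (5) then has probability at most $\varepsilon/2$.

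**Step 1: choosing the permutations.** Whether a permutation satisfies (5) is determined by the signs of the $2d$ linear forms $\sum_lS_l\pm\eta dS_j$ in $a$. For $r$ permutations these forms have at most $(4er)^d$ sign patterns. The events (5), indexed by $a$, therefore have VC dimension $O(d)$.

By uniform convergence [17], there is a multiset $\mathcal S$ of $O_\delta(d)$ permutations such that, for every nonzero $a$, at most an $\varepsilon$ fraction of $\mathcal S$ satisfies (5).

**Step 2: the tails.** Split the tail documents into blocks $b=1,\dots,B$ of size $d+1$, with at most $d$ documents left over. Name the documents of block $b$ as $(b,0),\dots,(b,d)$. For $\sigma\in\mathcal S$, put $\sigma(0)=0$.

The tail associated with $\sigma$ lists the blocks in order, followed by the leftover documents in a fixed order. Independently in each block, the order follows the Plackett–Luce law in which $(b,i)$ has score $-\sigma(i)$.

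The resulting data are rank-differentiable. Within a block, an exchange that moves the higher-scored of two documents later increases the intervening Plackett–Luce denominators. Reversing any other pair gives probability zero.

**Step 3: condition (R1).** Take
$$u_\sigma=(\sigma(1),\dots,\sigma(d)),\qquad c=\tfrac{2}{d(d+1)}(1,\dots,1),\qquad v_{(b,i)}=-e_i-\Lambda b\,c,$$
where $e_1,\dots,e_d$ is the standard basis and $e_0=0$. Give the $t$-th leftover document the vector $-\Lambda(B+t)c$. As $\Lambda\to\infty$, the conditional probabilities of the model converge to the true ones. This proves (R1).

**Step 4: the loss controls adjacent gaps.** Now let the tail document vectors be arbitrary. For a query vector $u$, define
$$x_{b,j}=s_{(b,\sigma^{-1}(j-1))}-s_{(b,\sigma^{-1}(j))},\qquad j=1,\dots,d .$$

A Plackett–Luce list is obtained by adding independent standard Gumbel variables to the scores and sorting. Consider the event that, in block $b$, the perturbed scores exceed $3/2-j$ exactly for the documents with $\sigma(i)\le j-2$. With $\Gamma$ standard Gumbel, its probability is at least
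$$\rho=\prod_{t\ge0}\mathbb P(\Gamma>-t-\tfrac12)\,\mathbb P(\Gamma<t+\tfrac12)>0 .$$
So, with probability at least $\rho$, these are exactly the documents of the block placed before its $j$-th step.

Given any such prefix, document $(b,\sigma^{-1}(j-1))$ has true conditional probability at least $1-e^{-1}>1/2$. Its true log-odds against $(b,\sigma^{-1}(j))$ equal $1$, while the log-odds of the model equal $x_{b,j}$.

Let $\psi(x)$ be the divergence from the Bernoulli law with log-odds $1$ to the one with log-odds $x$. Let $w_b=\alpha(2d+b(d+1))$ be the smallest weight in block $b$. The chain rule for divergence, applied to this pair of documents, gives
$$G_\sigma(u)\ge\frac\rho2\sum_bw_b\sum_{j=1}^d\psi(x_{b,j}).\tag{6}$$

Put $W=\sum_bw_b$. Each $w_b$ is at least the weight of every one of the next $d+1$ positions. Hence $(d+1)W\ge A(3d+1)$, and so $dW\ge A(4d)/2$.

The function $\psi$ is convex and vanishes only at $1$. There is thus $\kappa=\kappa(\eta)>0$ with $|x-1|\le\eta/2+\psi(x)/\kappa$ for all $x$. For the averaged gaps $\bar x_j=\sum_bw_bx_{b,j}/W$, inequality (6) gives
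$$\frac1d\sum_j|\bar x_j-1|\le\frac\eta2+\frac{4G_\sigma(u)}{\rho\kappa A(4d)} .$$
By (4), a sufficiently large $C_\delta$ ensures $A(4d)\ge8g/(\rho\kappa\eta)$. Then
$$G_\sigma(u)\le g\quad\Longrightarrow\quad\sum_j|\bar x_j-1|\le\eta d .\tag{7}$$

**Step 5: condition (R2).** Define a linear map $\Phi:\mathbb R^d\to\mathbb R^d$ by
$$\Phi_i(u)=\frac1W\sum_bw_b\langle u,v_{(b,0)}-v_{(b,i)}\rangle .$$
It does not depend on $\sigma$. For nonzero $v$, the space $\Phi(v^\perp)$ has dimension at most $d-1$. Choose a nonzero $a$ orthogonal to it.

For every $\sigma$, telescoping gives $\Phi_i(u)=\sum_{j\le\sigma(i)}\bar x_j$. If $u\perp v$, then
$$0=\langle a,\Phi(u)\rangle=\sum_jS_j\bar x_j .$$
If also $G_\sigma(u)\le g$, then (7) yields
$$\Big|\sum_jS_j\Big|=\Big|\sum_jS_j(1-\bar x_j)\Big|\le\eta d\max_j|S_j| .$$
By Step 1, this holds for at most an $\varepsilon$ fraction of $\mathcal S$. This proves (R2), and Lemma 3 gives the theorem. □

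### 5.3 Noise-Free Tails

*Proof of Theorem 4.* Use (4) with $k=1$ and $\alpha\equiv1$, and assume $d\ge m$. Put $M=\lceil16d/\varepsilon\rceil$ and $r=\lceil3g\rceil$. Take $M$ affine hyperplanes in general position in $\mathbb R^{d-1}$. They define
$$F=\sum_{i\le d-1}\binom Mi$$
open cells, which we identify with their sign vectors.

Assign $r$ disjoint pairs of tail documents to each hyperplane. This needs $n\ge2d+2Mr$, which holds for large $C_\delta$. Each pair occupies two fixed consecutive positions, and the unused documents come last in a fixed order. For a cell $\tau$, order each pair according to the side of its hyperplane on which $\tau$ lies. This defines a non-random tail.

For (R1), pick a point $\theta_\tau$ in each cell, and set $u_\tau=(1,\theta_\tau)$ and $c=e_1$. Give the two documents of a pair opposite large multiples of the coefficient vector of their hyperplane. Then add multiples of $c$ to separate successive pairs and unused documents. All tail losses tend to zero.

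We next select the cells. By Cover's count [7], $M$ linear forms on a space of dimension $d-1$ realize at most $2\sum_{i\le d-2}\binom{M-1}{i}$ sign vectors without zeros. Since $\binom M{i-1}\le\frac d{M-d}\binom Mi$ for $1\le i\le d-1$, this number is at most
$$\frac{4d}MF\le\frac\varepsilon4F .$$
By Lemma 2, Hoeffding's inequality and a union bound, there is a multiset $\mathcal T$ of $O_\delta(d^3\log d)$ cells such that every such system of forms realizes at most an $\varepsilon/2$ fraction of $\mathcal T$.

To prove (R2), fix tail document vectors and a nonzero $v$. Call $\tau\in\mathcal T$ exceptional if some $u\perp v$ has $G_\tau(u)\le g$. Every pair that this $u$ fails to order strictly correctly costs at least $\log2$. There are thus at most $g/\log2\le r/2$ such pairs.

Choose one of the $r$ pairs of each hyperplane uniformly at random. For an exceptional $\tau$, its vector $u$ orders all chosen pairs correctly with probability at least $1/2$. In that case, $\tau$ is realized by the score differences of the chosen pairs, which are $M$ linear forms on $v^\perp$.

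Every choice of pairs realizes at most an $\varepsilon/2$ fraction of $\mathcal T$. Averaging over the choices shows that at most an $\varepsilon$ fraction is exceptional. Lemma 3 completes the proof. □

### 5.4 Discussion

We now return to the choice of $\alpha$. Below, a "near-minimizer" is an $\epsilon$-minimizer with the tolerance of the theorem being applied.

**Corollary 1.** *Fix $\delta\in(0,1)$ and consider data certain to depth $d$. Constants may depend on $\delta$ and $p$.*

*(a) Suppose $\alpha(i)\ge\alpha(1)/i$ for $i<n$. For every $d$ with $C\le d\le n/C$, there are data on which every near-minimizer ranks the first document correctly on at most a $\delta$ fraction of the queries.*

*(b) Let $\alpha(i)=i^{-p}$ with $p>1$. If*
$$d\ge Ck^{3p/(p-1)}(\log n)^{2+3/(p-1)},$$
*every near-minimizer is correct to depth $k$ on at least a $1-\delta$ fraction of the queries. If $C\le d\le n/8$, there are data on which every near-minimizer is correct to depth $\lceil C'd^{1-1/p}\rceil$ on at most a $\delta$ fraction.*

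*(c) Let $\alpha(i)=2^{n-i}-1$, let $N$ be polynomial in $n$, and let $\log n\ll d\ll n$. Every near-minimizer is correct to depth $(1/2-o(1))d$ on every query. No method can guarantee a larger leading constant on all such data.*

*Proof.* For (a), we have $A(4d)\ge\alpha(1)\log(n/(4d+1))$, so Theorem 3 applies with $k=1$.

For the first part of (b), use $A(K)\le K^{1-p}/(p-1)$ in Theorem 2, with $K$ a large multiple of $(k^p\log n)^{1/(p-1)}$. For the second part, use $A(4d)\ge4d(8d)^{-p}$ in Theorem 3.

Part (c) combines Theorem 1 and Proposition 1. □

Part (a) covers ListMLE, the linear weights $n-i$, the NDCG discount $1/\log_2(1+i)$, and the reciprocal rank $1/i$. Thus a decreasing weight function, even one copied from an evaluation measure, does not by itself protect the top of the list.

The data of Theorem 4 are noise-free and have polynomially many queries, so Theorem 1 applies to them in every dimension. For $d=\lfloor n/C_\delta\rfloor$ and large $n$, ListMLE misses the first document on at least a $1-\delta$ fraction of these queries. In the same dimension, p-ListMLE reproduces the first $(1/2-o(1))d$ documents of every query. In dimension $O(\log n)$ it already finds every first document.

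The results have limits. The hard data sets are worst-case and depend on $d$. The theorems concern global near-minimizers with real-valued free embeddings, and they make no claim about gradient descent or unseen queries. For general weights, Theorems 2 and 3 leave a factor $\log n$ in the tail-weight threshold and a polynomial gap in the dimension.

## 6 CONCLUSION

We have analyzed how position weights determine which part of a ranking a $d$-dimensional embedding model learns when the top labels are non-random. In the worst case, a position is lost once the weight beyond position $4d$ exceeds its own weight by a large enough constant factor. This rules out ListMLE and all weights decaying no faster than $1/i$, up to dimensions proportional to $n$. The exponential weights of Lan et al. attain the depth $d/2$ of their ideal sequential process to first order, for polynomially many queries and $\log n\ll d\ll n$.

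Open problems include the exact depth exponent for $\alpha(i)=i^{-p}$, and whether Theorem 1 keeps the constant $1/2$ for arbitrarily many queries.
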